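# Structural Reward Density Is Decidable, but the Existence of an Encoding Reward Machine Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine *encodes* a POMDP if it reads only actions and observations and gives every policy its true expected return. Malegaonkar, Patil, and Christensen (2026) call a reward *structurally dense* if an encoder exists and every encoder is perfect. We ask which distinctions between histories a reward forces on all of its encoders, and whether this can be decided. Suppose a perfect machine exists, and take two histories with the same last observation, neither extending the other. We show that every encoder separates them exactly when, after some common continuation, two policies that cannot tell them apart statistically have different return gaps. This leads to an exact test for structural density, polynomial in the size of the minimal perfect machine. Given only the POMDP, the problem is in 2-EXPTIME, and it is EXPTIME-complete when posteriors are uniform on their supports. In contrast, the first clause of the definition is undecidable on its own. No algorithm determines whether an encoder exists, even with two actions and one static hidden variable taking 19 values.

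## 1 Introduction

In a partially observable task, reward depends on a state that the agent never sees. One way to measure the memory involved in such a reward is to ask what an automaton must remember in order to pay it from observations alone. An automaton judged by expected returns has two freedoms: it can postpone a payment, and it can replace a payment with a bet on a later observation. Together these can let it forget something on which the reward plainly depends.

Malegaonkar, Patil, and Christensen (2026) use such automata to explain when exploration bonuses help memory architectures. They show that an encoder exists if finitely many posteriors are reachable, exhibit a POMDP with no encoder, and classify three task abstractions by separate arguments. Their notion of density quantifies over machines of every size, and they give no general test for it. This raises two questions. What exactly must every encoder remember? Can their classification be computed?

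Our answers are the following.

- **A characterization of forced memory.** Two policies that gain no evidence about which of two histories occurred can certify that every encoder separates them. For histories that do not extend one another, in a POMDP with a perfect machine, this is the only obstruction to merging (Theorem 1).
- **A decision procedure for structural density.** Density reduces to polynomially many linear systems over the minimal perfect machine (Theorem 2). It is therefore decidable for all finite rational POMDPs, and it is EXPTIME-complete on a class containing the three abstractions (Theorem 3).
- **Undecidability of encoding.** The existence of an encoder is as hard as the halting problem, so the smallest encoder obeys no computable size bound (Theorem 4).

The closest earlier results concern prediction. Baisero and Amato (2021) characterize the rewards that are linear in a predictive state representation, with no finite-memory requirement. Murjani and Patel (2026) decide whether a given policy distinguishes two finite-state models. The existence of a *perfect* machine is a determinizability problem for weighted automata, which is decidable (Bell and Smertnig 2023) and was recently placed in PSPACE (Guttenberg et al. 2026). These results do not cover imperfect machines that match returns, and both of our questions turn on such machines.

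After fixing definitions, we state the four theorems and discuss what they imply for the original classification. Complete proofs are in Appendix B.

## 2 Background

### 2.1 POMDPs and Predictive States

A POMDP has finite sets $S,A,O$ of states, actions and observations, transition and observation kernels, an initial distribution, rewards $r(s,a,s')$, and a discount $\gamma\in(0,1)$. Policies see observations and their own actions, but not rewards.

A *letter* is a pair $\ell=ao\in A\times O$. A *history* is a sequence $h=o_0\ell_1\cdots\ell_t$ of positive probability under the uniform policy. Two histories are *incomparable* if neither is a prefix of the other. A possibly empty word $v$ is a *common continuation* of $h,h'$ if $hv$ and $h'v$ are histories.

The *one-step law* of $h$ gives, for each action, the joint distribution of the next observation and reward. We write $P(o\mid h,a)$ for the observation probabilities and $\bar r(h,a)$ for the mean reward. Sums over $o$ omit terms of probability zero.

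Put $h\approx h'$ if they have the same last observation and $hv,h'v$ have the same one-step law for every common continuation $v$. By induction such histories have the same continuations, so $\approx$ is an equivalence preserved by extension. Its classes are the *predictive states*, a version of the causal states of Barnett and Crutchfield (2015). Let $Y$ be the set of classes, $N=|Y|$, and $y(h)$ the class of $h$. Extension induces partial transitions $y\cdot\ell$.

### 2.2 Reward Machines and Structural Density

A reward machine (Toro Icarte et al. 2018) is a finite automaton with real-valued outputs. Here it starts in a fixed state and reads a freely chosen label of each triple $(o_t,a_t,o_{t+1})$. Let $x_t$ be its state. It is *perfect* if $(o_t,x_t)$ determines the one-step law (Toro Icarte et al. 2019).

Following Malegaonkar, Patil, and Christensen (2026), a machine is an *encoder* if its expected discounted return equals the environment's under every policy. The reward is *structurally dense* if an encoder exists and all encoders are perfect. Otherwise it is *structurally sparse*.

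### 2.3 Return-Preserving Transformations

Postponing a payment is potential-based shaping (Ng, Harada, and Russell 1999). Replacing it with a bet is redistribution over successors (Skalse and Abate 2023). Lemma 1 below is the version of these invariances for histories. We also borrow two ideas from economics: one lottery can have different prescribed values under different beliefs (Crémer and McLean 1988), and promised continuation values can serve as states (Abreu, Pearce, and Stacchetti 1990).

## 3 Problem Setup

**Memories.** A *memory* is a map $c$ from histories to a finite set such that $c(h)$ determines the last observation of $h$, and $(c(h),\ell)$ determines $c(h\ell)$. It *merges* $h,h'$ if $c(h)=c(h')$.

A reward machine gives the memory $c(h_t)=(o_t,x_t)$ and a reward table $\rho(c(h),a,o)$. Conversely, every memory with a table comes from a machine. Number the values of $c$ separately for each last observation, giving each initial value the number $0$, and use these numbers as states with an injective labelling. We say that $c$ *carries an encoder* if some table makes it one.

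**Perfection.** Merged histories must have the same one-step law even if their lengths differ. This is the reading under which $(o_t,x_t)$ is the state of a finite MDP, as the greedy-policy theorem of Malegaonkar, Patil, and Christensen (2026) requires.

Merging is preserved by common continuations, so a memory is perfect exactly when it merges only $\approx$-equivalent histories. A perfect encoder therefore exists if and only if $N<\infty$. In that case the memory $y$ with table $\bar r$ is one.

**Inputs.** In algorithmic statements all data are rational, and $\gamma$ is any fixed rational in $(0,1)$.

## 4 Results

### 4.1 Blind Policies Determine What Must Be Remembered

A *continuation policy* chooses actions using only the letters generated since it was started. Write $V^\pi(h)$ for its expected discounted return when started after $h$.

**Definition 1 (Conflict).** Let $h,h'$ have the same last observation. A continuation policy $\pi$ is *blind* for $(h,h')$ if the stream of future letters has the same law after both. Its *gap* is $V^\pi(h)-V^\pi(h')$. The histories *conflict* if, for some common continuation $v$, two policies blind for $(hv,h'v)$ have different gaps there.

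Blindness is the policy-relative equivalence of Murjani and Patel (2026), applied to two histories of one model. Conflict depends only on the two predictive states.

**Theorem 1 (Forced memory).**

(a) *No encoder merges two conflicting histories.*

(b) *Suppose $N<\infty$. If two incomparable histories have the same last observation and do not conflict, some encoder merges them.*

A machine that has merged two histories owes different amounts in the two cases. It can settle the difference with a bet as soon as an action produces different observation distributions. Until then it carries the difference as a debt. The proof shows that debts can be routed so that only finitely many amounts arise.

### 4.2 Structural Density Has a Finite Test

Merging a history with one of its extensions creates a loop, which can merge many predictive states at once. Pairwise conflict does not settle this case (Appendix A), but a short list of further candidates does.

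A *congruence* on $Y$ is an equivalence that relates only states with the same last observation and satisfies $y\sim y'\Rightarrow y\cdot\ell\sim y'\cdot\ell$ whenever both successors exist. For $y,y'$ with the same last observation, let $c_{y,y'}$ map $h$ to the class of $y(h)$ under the least congruence relating them.

**Theorem 2 (Density test).** *A reward is structurally dense if and only if:*

1. *$N<\infty$;*
2. *any two incomparable histories with the same last observation and different predictive states conflict; and*
3. *no memory $c_{y,y'}$ with $y\ne y'$ carries an encoder.*

*Given $Y$ with its initial states, transitions and one-step laws, conditions 2 and 3 can be checked in polynomial time.*

**Theorem 3 (Complexity of density).** *Structural density is decidable in 2-EXPTIME. It is EXPTIME-complete for POMDPs whose reachable posteriors are uniform on their supports.*

### 4.3 The Existence of an Encoder Is Undecidable

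The density test stops as soon as it finds $N=\infty$, since any encoder must then be imperfect. It never learns whether there is one, and no algorithm can.

**Theorem 4 (Undecidability of encoding).** *Whether a POMDP has an encoder is $\Sigma^0_1$-complete. This holds even with two actions and a state consisting of a visible location and a static hidden variable with 19 values. No computable function of the input bounds the size of the smallest encoder, when one exists.*

With several hidden values, debts become vectors. Terminal signals restrict which debts can be settled and impose an arbitrary linear recursion on the rest. A finite encoder exists exactly when that recursion closes on a finite set, a question to which we reduce Post's correspondence problem.

## 5 Discussion

**Density Is Sensitive to Small Leaks.** In the MemoryS13 cue abstraction of Malegaonkar, Patil, and Christensen (2026), a pick earns $1$ if it matches a binary cue and $0$ otherwise. For two histories that saw opposite cues, the two picks are blind and have gaps $1$ and $-1$. This conflict forces retention of the cue.

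Now let the final observation show a bit that equals the cue with probability $\frac12+\varepsilon$. Pay $\frac12+\frac1{4\varepsilon}$ if the bit matches the pick and $\frac12-\frac1{4\varepsilon}$ otherwise. This one-state machine is an imperfect encoder for every $\varepsilon\in(0,\frac12]$. The reward has become structurally sparse, although the agent's decision problem is unchanged.

**The Dictation Abstraction Needs a Visible Position.** The same paper certifies density for an abstraction of TinyReproduce in which each watch observation is a bare token. Take sequences of length two. The histories that have seen $\mathsf A$ and $\mathsf{BA}$ are incomparable and end in the same observation. The first is followed by a token and the second by the play symbol. They thus have no blind policy and no nonempty common continuation. By Theorem 1(b), an imperfect encoder merges them. Under the reading of Section 3, that certificate needs an added hypothesis, such as watch observations that display their position.

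**Limitations.** For unrestricted POMDPs we leave a gap between EXPTIME and 2-EXPTIME. A singly exponential bound on $N$, when finite, would close it. All results concern exact encoders with unrestricted real rewards, and the leak example shows that those rewards can be large. We make no claim about learning dynamics.

## 6 Conclusion

Structural density can be decided even though it quantifies over all finite machines. The memory it measures is governed by return differences that later observations cannot account for, together with a finite list of loop conditions. The two ways of being structurally sparse, having no encoder and having an imperfect one, cannot be told apart by any algorithm.

## A Notes on the Hypotheses

**Is incomparability needed in Theorem 1(b)?** Yes. Take states $0,1,2$ with one shared observation, and start in $0$. Action *go* pays nothing and moves from $i$ to $i+1 \bmod 3$ with probability $p_i$, where $p=(\frac12,\frac14,\frac34)$. Otherwise it ends the episode. Action *stop* ends the episode and pays $r_i$, where $r=(1,0,0)$. All endings show one terminal observation.

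Between distinct states only stopping is blind, so there are no conflicts. Identifying any two states identifies all three. For that memory, Lemma 1 below applied to *stop* forces $\varphi=r$ up to a constant. Applied to *go*, it then requires $(-1,0,\frac34\gamma)\in\operatorname{span}\{\mathbf 1,p\}$. This is false, since in that span the first coordinate is the mean of the other two. By Theorem 2 the reward is dense, so no encoder merges distinct states.

**Is condition 3 of Theorem 2 needed?** Yes. With $r=0$, the same example satisfies conditions 1 and 2, while the zero machine is an imperfect encoder.

## B Formal Results and Proofs

### B.1 Encoding Is a Span Condition

For a bounded function $\varphi$ on histories, put
$$R_a\varphi(h)=\bar r(h,a)+\gamma\sum_oP(o\mid h,a)\varphi(hao)-\varphi(h).$$
Say that $\varphi$ satisfies the *span condition* on a set of histories if, for each $a$, the restriction of $R_a\varphi$ to that set is a linear combination of the functions $P(o\mid\cdot,a)$. This span always contains the constants. Write $\tilde V^\pi$ for machine values.

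**Lemma 1.** *A memory $c$ carries an encoder if and only if some bounded $\varphi$ satisfies the span condition on every class $c^{-1}(m)$. For an encoder one can take its* potential *$\varphi=V^\pi-\tilde V^\pi$. This is independent of the continuation policy $\pi$ and depends on $h$ only through $(c(h),y(h))$.*

*Proof.* Fix an encoder. As in the density certificates of Malegaonkar, Patil, and Christensen (2026), compare two policies that reach $h$ with positive probability and differ only from $h$ onward, where they follow $\pi$ and $\pi'$. Subtracting their encoding identities gives
$$V^\pi(h)-V^{\pi'}(h)=\tilde V^\pi(h)-\tilde V^{\pi'}(h).$$
So $\varphi$ is independent of $\pi$. Both values are bounded and determined by $(c(h),y(h))$. Expanding them under a policy that starts with $a$ gives
$$R_a\varphi(h)=\sum_oP(o\mid h,a)\,\rho(c(h),a,o).\tag{1}$$

Conversely, the span condition supplies a table satisfying (1). Under any policy, the environment's reward at time $t$ then exceeds the machine's by $\mathbb E[\varphi(h_t)-\gamma\varphi(h_{t+1})]$ in expectation. The returns differ by the constant $\mathbb E\varphi(h_0)$. Adding $(1-\gamma)\mathbb E\varphi(h_0)$ to every table entry yields an encoder. ∎

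### B.2 Proof of Theorem 1

For part (a), an encoder that merges $h,h'$ also merges $hv,h'v$. A blind policy has the same machine value after both. Its gap is therefore $\varphi(hv)-\varphi(h'v)$, whichever blind policy it is.

For part (b), we first express conflict as a linear system. Let $N<\infty$. A *pair* $e=(y,y')$ consists of predictive states with the same last observation. Its successor $e\cdot\ell$ is defined when both components have one. Put $\Delta(e,a)=\bar r(y,a)-\bar r(y',a)$. An action is *silent* at $e$ if $P(\cdot\mid y,a)=P(\cdot\mid y',a)$.

Let $K_0$ contain all pairs, and let $K_{j+1}$ contain those with a silent action whose successors all lie in $K_j$. These sets decrease to a limit $K$ within $N^2$ rounds. A silent action is *safe* if its successors all lie in $K$, so $K$ is the set of pairs with a safe action.

The *rank* of $e\notin K$ is the least $j$ with $e\notin K_j$. Every silent action at such a pair has a successor outside $K$ of smaller rank.

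**Lemma 2.** *Let $G$ be the set of pairs reachable from $e_0$. Then $e_0$ has no conflict if and only if the system*
$$D(e)=\Delta(e,a)+\gamma\sum_oP(o\mid y,a)D(e\cdot ao),\tag{2}$$
*taken over $e=(y,y')\in G\cap K$ and actions $a$ safe at $e$, has a solution.*

*Proof.* A policy that uses only safe actions is blind. Conversely, every action that a blind policy plays first with positive probability is silent, and the policy remains blind after each resulting letter. By induction on $j$, every pair with a blind policy lies in every $K_j$. Hence blind policies almost surely use only safe actions.

If $D$ solves (2), unrolling the system shows that every blind policy at $e\in G$ has gap $D(e)$, so there is no conflict. If there is no conflict, let $D(e)$ be the common gap of the blind policies at $e\in G\cap K$. Playing a safe $a$ and then continuing safely gives (2). ∎

Now let $h,h'$ be as in (b), and let $e_0=(y(h),y(h'))$. Take a solution $D$ of (2), extended by $0$ outside $K$.

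*Step 1 (debts).* For each common continuation $v$, put $e(v)=e_0\cdot v$. Define a debt $d(v)$ by induction on length. The default is $d(v)=D(e(v))$, and there is one exception. If $a$ is silent but not safe at $e(v)$, choose an observation $o^*$ whose successor pair lies outside $K$ and has least rank. Make this choice depend only on $(e(v),a)$. Define $d(vao^*)$ by solving
$$d(v)=\Delta(e(v),a)+\gamma\sum_oP(o\mid hv,a)\,d(vao).\tag{3}$$

Pairs in $K$ always receive their default debt, so (2) gives (3) for safe actions too. Thus (3) holds for every silent action.

The value of $(e,d)$ at $v\ell$ is determined by $\ell$ and its value at $v$. An exceptional step lands outside $K$, and each immediately following exceptional step lowers the rank. Every value of $(e,d)$ is therefore reached from a default value in at most $N^2$ steps, so there are finitely many values.

*Step 2 (the memory).* Using three disjoint kinds of values, set
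$$c(g)=\begin{cases}g&\text{if $g$ is a proper prefix of $h$ or $h'$},\\ (e(v),d(v))&\text{if $g\in\{hv,h'v\}$ for a common continuation $v$},\\ y(g)&\text{otherwise.}\end{cases}$$
Incomparability makes this well defined. If only one component of $e(v)$ admits a letter $\ell$, the next value is that component's successor, which is determined by $(e(v),\ell)$. Histories of the third kind extend only to histories of the third kind. Hence $c$ is a memory, and it merges $h,h'$.

*Step 3 (encoding).* Put $\varphi(hv)=d(v)$ for common continuations $v$, and $\varphi=0$ elsewhere. On classes of the first and third kinds, $R_a\varphi$ is constant.

On a class $(e,d)$, it takes one value on the histories $hv$ and one on the histories $h'v$. If $a$ is silent, these are equal by (3). Otherwise the two observation distributions are distinct probability vectors, hence linearly independent, and the span realizes any two values. Lemma 1 now gives an encoder. ∎

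### B.3 Proof of Theorem 2

Density implies condition 1 by Section 3 and condition 2 by Theorem 1(b). It implies condition 3 because those memories are imperfect.

Conversely, assume conditions 1 and 2, so that an encoder exists. Suppose some encoder, with memory $c$ and potential $\varphi$, is imperfect. We show that condition 3 fails.

*Step 1 (the merge lies along one path).* By condition 2 and Theorem 1(a), incomparable histories merged by $c$ have the same predictive state. So $c$ merges some $h$ and $hw$ with $y(h)\ne y(hw)$.

Let $k=|w|$, and let $\ell_0\ell_1\cdots$ be $w$ repeated forever. Put $h_t=h\ell_0\cdots\ell_{t-1}$ and $y_t=y(h_t)$, for as long as $h_t$ is a history. Then $c(h_t)$ depends only on $t\bmod k$. If $s<t$ are congruent modulo $k$ and $\ell\ne\ell_s$, then $h_s\ell$ and $h_t\ell$ are incomparable and merged, provided both are histories. Therefore
$$y_s\cdot\ell=y_t\cdot\ell\quad\text{if } s\equiv t\ (\mathrm{mod}\ k),\ \ell\ne\ell_s,\text{ and both sides exist.}\tag{4}$$

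Call a letter $ao$ *inert* on a set of predictive states if it leads from that set to at most one predictive state. For a potential that is a function on $Y$, the term of $R_a$ belonging to an inert letter is a multiple of $P(o\mid\cdot,a)$. The same holds for $\varphi$ on histories merged by $c$, since $\varphi$ depends only on $(c,y)$. In both settings, inert terms can be omitted from the span condition.

*Step 2 (the disagreement ends).* Suppose that $y_t\ne y_{t+k}$ for some $t$, while $h_{t+k+1}$ is not a history or $y_{t+1}=y_{t+k+1}$. By (4), every letter is inert on $\{y_t,y_{t+k}\}$. Identifying just these two states is thus a congruence.

Set $\psi(y_t)=\varphi(h_t)$, $\psi(y_{t+k})=\varphi(h_{t+k})$, and $\psi=0$ elsewhere on $Y$. The span condition for $\psi$ on this class is the span condition for $\varphi$ on $\{h_t,h_{t+k}\}$. It is automatic on classes with one predictive state. So $c_{y_t,y_{t+k}}$ carries an encoder.

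*Step 3 (the disagreement persists).* Otherwise, by induction, every $h_t$ is a history and $y_t\ne y_{t+k}$ for all $t$. We claim that $y_t$ determines $\ell_t$.

Suppose $s<t$, $y_s=y_t$ and $\ell_s\ne\ell_t$. Then $h_s\ell_t$ is a history with predictive state $y_{t+1}$, and it is incomparable with $h_{t+k+1}$. By condition 2, the pair $(y_{t+1},y_{t+k+1})$ conflicts. But $c$ merges $h_{t+1}$ and $h_{t+k+1}$, contradicting Theorem 1(a).

So $y_t$ determines both $\ell_t$ and $y_{t+1}$. After discarding an initial segment, $(y_t)$ has a period $n$ with $y_0,\dots,y_{n-1}$ distinct. The letters have periods $k$ and $n$, hence period $g=\gcd(k,n)$. Also $g<n$, because $y_0\ne y_k$. By the Chinese remainder theorem,
$$C_j:=\{y_t:t\equiv j\ (\mathrm{mod}\ g)\}=\{y_t:t\equiv j\ (\mathrm{mod}\ k)\}.$$

The letter $\ell_j=a_jo_j$ maps $C_j$ onto $C_{j+1}$, and every other letter is inert on $C_j$ by (4). These sets and the remaining singletons therefore form a congruence. It is the least one relating $y_0$ and $y_g$, since that relation forces $y_t\sim y_{t+g}$ for all $t$.

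For each residue $j$ modulo $k$, define $\varphi_j$ on $C_j$ by $\varphi_j(y_t)=\varphi(h_t)$ for $t\equiv j\pmod k$. This is well defined because $\varphi$ depends only on $(c,y)$. For each $a$, the span condition says that
$$y\mapsto\bar r(y,a)+\mathbf 1[a=a_j]\,\gamma P(o_j\mid y,a)\,\varphi_{j+1}(y\cdot\ell_j)-\varphi_j(y)\tag{5}$$
lies in the span of the $P(o\mid\cdot,a)$ on $C_j$.

Both $C_j$ and $\ell_j$ depend only on $j\bmod g$. On $C_i$, let $\psi$ be the average of the $k/g$ functions $\varphi_j$ with $j\equiv i\pmod g$, and let $\psi=0$ elsewhere. Averaging (5) gives the span condition for $\psi$. So $c_{y_0,y_g}$ carries an encoder.

*Step 4 (running time).* A pair is realized by incomparable histories exactly when its components are reachable from two different initial observations, or from $z\cdot\ell$ and $z\cdot\ell'$ for some $z\in Y$ and $\ell\ne\ell'$. Graph reachability and Lemma 2 therefore decide condition 2.

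For condition 3, compute each of the at most $N^2$ congruences by closure. By Lemma 1 the potential may be taken to be a function on $Y$. Then (1) is a linear system of polynomial size in the potential and the table. ∎

### B.4 Proof of Theorem 3

*Upper bounds.* The *linear hull* of a weighted automaton over $\mathbb Q$ is the smallest finite union of subspaces containing its reachable vectors. We use the theorem of Benalioua, Lhote, and Reynier (2024) that it is computable in doubly exponential time.

Introduce an end marker $\tau=(a,o,x)$ for each action, observation and reward value. Define
$$F(h\tau)=\Pr(h)\Pr(o,x\mid h,a),$$
where $\Pr(h)$ is the probability of the observations of $h$ given its actions. Let $F=0$ on all other words. The POMDP gives a weighted automaton for $F$ with $|S|+2$ states. Minimize it, so that reachable vectors correspond linearly and injectively to the residuals $F(w\,\cdot)$.

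Two histories with the same last observation have proportional residuals exactly when they are $\approx$-equivalent. Indeed, summing over the markers of one action shows that the ratio must be $\Pr(h)/\Pr(h')$, and proportionality then says that all conditional probabilities agree. Words that are not histories contribute at most two further lines.

So $N<\infty$ exactly when the hull is a finite union of lines. In that case $N$ is at most $|O|$ times their number, which is at most doubly exponential. Breadth-first search with a proportionality test builds $Y$ in time polynomial in $N$ and the input size, and Theorem 2 applies.

If posteriors are uniform on their supports, there are at most $|O|2^{|S|}$ observation–posterior pairs. Enumerating them and applying partition refinement builds $Y$ in exponential time.

*A hard game.* Consider partial deterministic automata $\mathcal D_1,\dots,\mathcal D_n$. In each round a controller chooses a move, an adversary chooses a bit, and every automaton reads the pair. The controller wins if no automaton ever blocks.

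Deciding the winner is EXPTIME-hard, by the standard simulation of a halting alternating polynomial-space machine (Chandra, Kozen, and Stockmeyer 1981). Automaton $\mathcal D_z$ stores the control state, the head position and tape cell $z$. A move announces the scanned symbol and resolves an existential choice, and the bit resolves a universal choice. All automata update according to the announcement. Automaton $\mathcal D_z$ blocks on rejection or on a false announcement about cell $z$, and it idles after acceptance.

*The POMDP.* The first observation displays a uniform cue $\kappa\in\{0,1\}$. Any action then leads to a *lobby*, which shows $\mathsf H$ with probability $(1+\kappa)/3$ and $\mathsf T$ otherwise. The remaining rules are as follows, with unspecified rewards equal to $0$.

- In the lobby, *quit* leads to a single absorbing state with its own observation. Any other action pays $\kappa$, draws a hidden uniform $z$, starts play with $\mathcal D_z$, and shows the bit $0$.
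- In play, a game move draws a fair bit. If $\mathcal D_z$ has the corresponding transition, it takes it and the bit is shown. Otherwise the process returns to the lobby.
- In play, $\mathit{probe}_{z',q'}$ pays $1$ if $z=z'$ and $\mathcal D_z$ is in state $q'$. Probing or quitting in play returns to the lobby.

Every posterior is a point mass or is uniform over the automata that have not blocked. In particular $N<\infty$.

*If the controller wins, the reward is dense.* Take histories with the same last observation and different predictive states.

If their cues agree, they are in play with different posteriors $b,b'$. The policy "$\mathit{probe}_{z,q}$, then quit" is blind and has gap $b(z,q)-b'(z,q)$. These gaps sum to zero and do not all vanish, so two of them differ.

If their cues differ, a common continuation brings both to the lobby. There, quitting is blind with gap $0$, while starting play and following a winning strategy is blind with gap $\pm1$.

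In both cases the histories conflict. By Theorem 1(a), every encoder is perfect.

*If the controller loses, the reward is sparse.* Take two histories with opposite cues that have just reached the lobby for the first time and seen $\mathsf H$. They are incomparable and have different predictive states. After any common continuation, their posteriors differ at most in $\kappa$.

The law of the stream before the next arrival in the lobby does not depend on $\kappa$, but the observation on arrival does. A blind policy must therefore arrive there with probability zero. Started in play, it earns nothing. Started in the lobby, it must quit, since otherwise, with positive probability, the bits follow the adversary's winning strategy and $\mathcal D_z$ is an automaton that blocks.

All blind gaps are thus zero, and Theorem 1(b) gives an imperfect encoder. ∎

### B.5 Finite Self-Generation Is Undecidable

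Given matrices $B_1,\dots,B_k$, call $X\subseteq\mathbb R^d$ *self-generating* if
$$X\subseteq B_1X+\dots+B_kX.$$
The name follows Abreu, Pearce, and Stacchetti (1990).

The reduction uses three known devices: the quadratic encoding of Post's problem (see Rote 2024), the comparison of a sum with its sum of absolute values (Kiefer 2018), and a rank-one restart matrix (Blondel and Tsitsiklis 2000). Two further blocks handle finiteness. One forces a nonregular sign pattern when there is no slack, and the other absorbs any slack exactly.

**Lemma 3.** *Given rational $9\times9$ matrices and $\beta\in\mathbb Q^9$, it is $\Sigma^0_1$-hard to decide whether $\beta$ belongs to a finite self-generating set.*

*Proof.* An instance of Post's correspondence problem (Post 1946) is a finite family of pairs of words over the digits $\{1,2\}$, indexed by a set $I$. For $w\in I^*$, let $x(w)$ and $x'(w)$ be the decimal values of the two concatenations. It is $\Sigma^0_1$-complete to decide whether $x(w)=x'(w)$ for some nonempty $w$.

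Let $\Sigma=I\sqcup\{\mathsf u,\mathsf d,\mathsf b\}$, and define
$$f(w)=\begin{cases}\eta^{|w|}\big(2(x(w)-x'(w))^2-1\big)&w\in I^+,\\ (3/10)^{|w|}\,(|w|_{\mathsf u}-|w|_{\mathsf d})&w\in\{\mathsf u,\mathsf d\}^+,\\ 2^{-|w|}&w\in\mathsf b^+,\\0&\text{otherwise,}\end{cases}$$
where $|w|_s$ counts occurrences of $s$.

Appending an index acts affinely on $(x,x')$, hence linearly on $(1,x,x',x^2,xx',x'^2)$. So $f(w)=\alpha B_w\beta$ for a row $\alpha$, a column $\beta$, and block-diagonal matrices $B_s$ with blocks of sizes $6$, $2$ and $1$. Here $B_w$ is the product along $w$, and each symbol acts as zero outside its own block. On the empty word the blocks contribute $-1+0+1=0$.

Using norm bounds, choose a rational $\eta>0$ such that $\sum_w\|B_w\|<\infty$ and $\sum_{I^+}|f|\le\frac12$. The sum $\sum_{I^+}f$ comes from a geometric matrix series and is a computable rational.

For simple random walk, $\mathbb E|S_{n+1}|-\mathbb E|S_n|=\Pr(S_n=0)$, so
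$$\sum_n t^n\,\mathbb E|S_n|=\frac{t}{(1-t)\sqrt{1-t^2}}.$$
At $t=3/5$ this gives $\sum_{\{\mathsf u,\mathsf d\}^+}|f|=15/8$. Put
$$T=\sum_{I^+}f+\frac{15}8+1>0,\qquad B_\#=\beta\alpha/T.$$
The instance consists of $\beta$ and the matrices $B_s$ for $s\in\Sigma\cup\{\#\}$.

*Suppose there is no solution.* Then $f>0$ on $I^+$, so $\sum_w|f(w)|=T$. Assume $X\ni\beta$ is finite and self-generating. For each $\xi\in X$, fix a decomposition
$$\xi=B_\#\xi^\#+\sum_{s\in\Sigma}B_s\xi^s,\qquad \xi^\#,\xi^s\in X.$$
This makes $X$ a deterministic automaton. Write $\xi^w$ for the state reached on $w$. Iterating the decomposition and using absolute convergence gives
$$\xi=\frac1T\sum_{w\in\Sigma^*}(\alpha\xi^{w\#})\,B_w\beta.$$

Since $\beta\ne0$, it follows that $\max_X|\alpha\xi|>0$. For a maximizing $\xi$,
$$T\,\alpha\xi=\sum_wf(w)\,\alpha\xi^{w\#}.$$
Equality in the triangle inequality forces $\alpha\xi^{w\#}=\operatorname{sign}(f(w))\,\alpha\xi$ whenever $f(w)\ne0$.

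By finiteness, $\mathsf u^i$ and $\mathsf u^j$ lead from $\xi$ to the same state for some $j\ge i+2$. So do $\mathsf u^i\mathsf d^{i+1}$ and $\mathsf u^j\mathsf d^{i+1}$. But $f$ has opposite signs on these two words, a contradiction.

*Suppose $w^*$ is a solution.* Put $\delta=-f(w^*)\in(0,\frac12]$. Choose $n$ so that the sum $\delta'$ of $|f|$ over words in $\{\mathsf u,\mathsf d\}^*$ longer than $n$ is less than $\delta$. Then $1-\delta+\delta'$ is a rational in $(0,1)$, so its binary digits $\theta_1,\theta_2,\dots$ are eventually periodic. Define
$$\chi(w)=\begin{cases}1&w\in I^+\setminus\{w^*\},\\ \operatorname{sign}f(w)&w\in\{\mathsf u,\mathsf d\}^+,\ |w|\le n,\\ \theta_j&w=\mathsf b^j,\ j\ge1,\\0&\text{otherwise.}\end{cases}$$
A finite automaton computes $\chi$, and
$$\sum_w\chi(w)f(w)=\Big(\sum_{I^+}f+\delta\Big)+\Big(\frac{15}8-\delta'\Big)+(1-\delta+\delta')=T.$$

The vectors $\xi_v=\sum_w\chi(vw)B_w\beta$ therefore take finitely many values. For the empty word $\epsilon$ we have $\alpha\xi_\epsilon=T$, so $B_\#\xi_\epsilon=\beta$ and
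$$\xi_v=B_\#\big(\chi(v)\xi_\epsilon\big)+\sum_{s\in\Sigma}B_s\xi_{vs}.$$
Hence $\{0,\beta\}\cup\{\pm\xi_v:v\in\Sigma^*\}$ is finite and self-generating. ∎

### B.6 Proof of Theorem 4

Given rational $d\times d$ matrices $B_1,\dots,B_k$ and a vector $\beta$, we build a POMDP that has an encoder exactly when $\beta$ lies in a finite self-generating set. Its hidden variable $z$ is uniform on $Z=\{0,\dots,2d\}$ and never changes. Lemma 3 then gives hardness with $|Z|=19$.

*Step 1 (signals).* For $g:Z\to\mathbb R$, write
$$[g]=(g(z)-g(0))_{z\ge1}\in\mathbb R^d\times\mathbb R^d.$$
For a rational subspace $W$, a *$W$-signal* is a final observation whose likelihoods, as functions of $z$, span $\{g:[g]\in W\}$. It is followed by an absorbing location with a constant observation.

To construct one, take a rational basis $w_1,\dots,w_n$ of $W$ with entries in $(-1,1)$, and set $w_j(0)=0$. Emit $(j,\pm)$ with probability $(1\pm w_j(z))/(2n)$. For $W=0$, emit a fixed symbol.

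Put $L_i=(2k/\gamma)B_i$ and
$$H=\mathbb R^d\times\{0\},\qquad H'=\{0\}\times\mathbb R^d,$$
$$F_i=\{(L_i\xi,\xi):\xi\in\mathbb R^d\},\qquad W_i=\{(L_i\xi-\tfrac\gamma2\xi,\ \xi):\xi\in\mathbb R^d\}.$$

*Step 2 (the environment).* The process starts at the visible location *wait*. Under either action it stays there with probability $q_z=1/(z+2)$ and otherwise moves to *gate*. The other visible locations behave as follows.

| Location | *stop* | *go* |
|---|---|---|
| gate | $0$-signal | hub |
| hub | $H$-signal | each of $k$ spokes with probability $\frac1{2k}$; otherwise an $H'$-signal |
| spoke $i$ | $F_i$-signal | hub with probability $\frac12$; otherwise a $W_i$-signal |

The only reward is $u(z)$, paid for *go* at the gate, where $u(0)=0$ and $[u]=(-\gamma\beta,0)$.

*Step 3 (an encoder yields a finite set).* Fix an encoder. For a memory value $m$ and continuation policy $\pi$, let $g_m^\pi(z)$ be the environment value minus the machine value, conditional on $z$. If $c(h)=m$ and $b_h$ is the posterior, then
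$$\varphi(h)=\sum_zb_h(z)g_m^\pi(z).$$
Call $m$ *rich* if these posteriors span $\mathbb R^Z$. By Lemma 1, for rich $m$ the function $g_m=g_m^\pi$ is independent of $\pi$.

Under repeated *go* at *wait*, the memory is eventually periodic. So for some $n_0$ and $n\ge1$, the histories that enter the gate after $n_0+jn$ stays, for $0\le j\le2d$, are all merged. Their posteriors are proportional to $q_z^{n_0+jn}(1-q_z)$ and are independent by the Vandermonde determinant. Thus some gate value is rich.

Moves among the gate, hub and spokes leave posteriors unchanged. Every hub or spoke value reachable from this gate value is therefore rich too.

Now expand $g_m$ according to the first action. A branch that ends in a $W$-signal contributes a function $g$ with $[g]\in W$, and immediate machine rewards on the other branches contribute constants. At the gate, *stop* gives $[g_m]=0$. Then *go* shows that the first hub value $m_0$ has $[g_{m_0}]=(\beta,0)$.

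For a hub value $m$, let $m_i$ be its successor at spoke $i$, and let $m_i'$ be the hub value after that. The four expansions give
$$[g_m]\in H,\qquad [g_m]-\frac{\gamma}{2k}\sum_i[g_{m_i}]\in H',\tag{6}$$
$$[g_{m_i}]\in F_i,\qquad [g_{m_i}]-\frac\gamma2[g_{m_i'}]\in W_i.\tag{7}$$

Write $[g_m]=(\xi,0)$ and $[g_{m_i}]=(L_i\xi_i,\xi_i)$. Then (6) says that $\xi=\sum_iB_i\xi_i$. Since $[g_{m_i'}]\in H$, (7) says that $[g_{m_i'}]=(\xi_i,0)$. The vectors $\xi$ attached to these hub values form a finite self-generating set containing $\beta$.

*Step 4 (a finite set yields an encoder).* Fix a decomposition $\xi=\sum_iB_i\xi^i$ for each $\xi$ in such a set. Let the memory hold the current observation and, at the hub and spokes, a vector of the set. The vector starts as $\beta$, changes from $\xi$ to $\xi^i$ on a move to spoke $i$, and is kept on returning to the hub.

Define $g_m$ by $g_m(0)=0$ and the following rule, where $\xi$ is the stored vector: $[g_m]=(\xi,0)$ at the hub, $[g_m]=(L_i\xi,\xi)$ at spoke $i$, and $[g_m]=0$ elsewhere. Put $\varphi(h)=\sum_zb_h(z)g_{c(h)}(z)$.

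On each class, $R_a\varphi(h)$ and $P(o\mid h,a)$ are linear in $b_h$. It therefore suffices to check the span condition as an identity of functions of $z$. At the hub and spokes it is (6) and (7). For *go* at the gate it follows from $[u]+\gamma(\beta,0)=0$. In all other cases $R_a\varphi=0$. Lemma 1 gives an encoder.

*Step 5 (membership and size).* Fix any rational POMDP and the transition structure of a machine. By Lemma 1, the potential may be taken to have the form $\sum_sb_h(s)g(s,c(h))$. Equation (1) is then linear in $b_h$, so it need only be checked on a basis of the span of the posteriors in each class.

These spans are computed by propagating unnormalized posteriors until no dimension increases. What remains is a finite rational linear system in $g$ and $\rho$. Enumerating transition structures shows that the problem is in $\Sigma^0_1$. A computable bound on the smallest encoder would turn this enumeration into a decision procedure, so no such bound exists. ∎
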